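# Sharp convergence conditions for the generalized Weiszfeld algorithm with high powers of the distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized Weiszfeld algorithm, without step size control, for minimizing a weighted sum of $\lambda$-th powers of Euclidean distances. The demand points affinely span $\mathcal R^m$, $m\ge2$. For $3.5\le\lambda\le4$ we prove that the algorithm converges from every starting point if and only if one explicit eigenvalue, evaluated at the optimum, is at most one. Otherwise it fails from almost every starting point. In the plane, this criterion decides every non-collinear instance with $\lambda\ge3.5$. For centrally symmetric demand the criterion is valid for $3\le\lambda\le7$, and 7 is the best bound valid in all dimensions. For $\lambda\ge3$ and many demand points drawn uniformly from a cube, the critical exponent is $m+2$.

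**Keywords** Location · Weber problem · Weiszfeld · Global convergence

## 1 Introduction

Let demand points $A_1,\ldots,A_n\in\mathcal R^m$ and positive weights $w_1,\ldots,w_n$ be given. Throughout the paper $m\ge2$, and the demand points do not lie in a hyperplane. Cooper (1968) extended the Weber problem to the minimization of $\sum_i w_i|X-A_i|^\lambda$. The corresponding extension of the procedure of Weiszfeld (1937) is the generalized Weiszfeld algorithm (GWA):

$$X_{k+1}=T(X_k),\qquad T(X)=\frac{\sum_i w_i|X-A_i|^{\lambda-2}A_i}{\sum_i w_i|X-A_i|^{\lambda-2}}. \tag{1}$$

The convergence arguments of Morris (1981), Brimberg and Love (1993) and Drezner (2009) bound the objective function from above by a quadratic. For (1), this requires $\lambda\le2$. The same scheme is known in regression as iteratively reweighted least squares, where local convergence is known for exponents below three (Osborne 1985; see Adil et al. 2019). For larger exponents one usually changes the algorithm, for example by shortening the step (Chen 1984a, 1984b) or by adding a line search and modifying the weights (Adil et al. 2019).

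Drezner (2009) tested the unmodified algorithm on random points in a square. At $\lambda=3.5$, some small instances converged and others did not, while all instances with $n\ge100$ converged. At $\lambda=4$, none converged. We know of no published global convergence theorem for (1) with $\lambda>3$. Our purpose is to identify the instances that converge.

Let $X^*$ be the optimum, let $d_i=|A_i-X^*|$, and let $u_i$ be the unit vector from $X^*$ to $A_i$. Omitting terms with $d_i=0$, define

$$M=\frac{\sum_i w_id_i^{\lambda-2}u_iu_i^T}{\sum_i w_id_i^{\lambda-2}},\qquad \rho=(\lambda-2)\|M\|, \tag{2}$$

where $\|M\|$ is the largest eigenvalue. The number $\rho$ is the spectral radius of the Jacobian of $T$ at $X^*$, and the GWA fails from almost every start when $\rho>1$. Our main results are global converses of this local fact.

1. For arbitrary demand and $3.5\le\lambda\le4$, the GWA converges from every start whenever $\rho\le1$ (Theorem 2). Since $\rho>1$ in the plane when $\lambda>4$, this settles the planar problem for all $\lambda\ge3.5$.
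2. For centrally symmetric demand the same statement holds for $3\le\lambda\le7$ (Theorem 3). It is false for $7<\lambda<m+2$ (Theorem 4).
3. For uniform random demand in a cube, almost surely for all large $n$, the GWA converges from every start if $3\le\lambda<m+2$, and fails from almost every start if $\lambda>m+2$ (Theorem 5). For the square we also find the limiting probability of convergence near $\lambda=4$ (Theorem 6).

Local analysis through the Jacobian is classical (see Katz 1974), and the dependence of the appropriate step size on the dimension goes back to Chen (1984b). The change of variable in Section 3 was suggested by the use of linear fractional maps to prove global stability in one dimension (Cull 2007).

## 2 A necessary condition

We put $s=\lambda-2$ and assume $s\ge1$. It is convenient to describe demand by a finite measure $\mu$ whose support is compact and not contained in a hyperplane. A *finite instance* is $\mu=\sum_iw_i\delta_{A_i}$. Define

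$$F(X)=\frac1\lambda\int|X-A|^\lambda d\mu(A),\qquad W(X)=\int|X-A|^sd\mu(A).$$

Then $W>0$, $T(X)=X-\nabla F(X)/W(X)$, and

$$\nabla^2F(X)=W(X)I+s\int|X-A|^{s-2}(X-A)(X-A)^Td\mu(A). \tag{3}$$

Thus $F$ is strictly convex, and $X^*$ is the only fixed point of $T$. We define $M$ and $\rho$ by (2) with integrals in place of sums. The matrix $M$ is positive definite and has trace one. By (3),

$$T'(X^*)=-sM,\qquad \rho\ge\frac sm,\qquad \Delta F=(m+s)W. \tag{4}$$

The following theorem uses the standard cone argument of stable manifold theory.

**Theorem 1** *If a finite instance has $\rho>1$, the starting points from which the GWA converges form a set of Lebesgue measure zero. This applies to every finite instance with $\lambda>m+2$.*

*Proof* Since $s\ge\rho>1$, the map $T$ is continuously differentiable. Write a vector as $h=h^++h^-$, where $h^+$ is its projection on the top eigenspace of $M$. Let $\rho'<\rho$ be the norm of $sM$ on the orthogonal complement. Choose $\epsilon>0$ with $\rho-2\epsilon>\max\{1,\rho'+2\epsilon\}$, and a closed ball around $X^*$ on which $\|T'+sM\|\le\epsilon$.

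Suppose that two points of the ball differ by $h\ne0$ with $|h^-|\le|h^+|$. Their images differ by a vector $h_1$ with

$$|h_1^+|\ge(\rho-2\epsilon)|h^+|,\qquad |h_1^-|\le(\rho'+2\epsilon)|h^+|.$$

By iterating, we see that the two sequences cannot both stay in the ball. Hence the closed set $\Gamma$ of points whose iterates all stay in the ball meets each line parallel to a top eigenvector at most once. By Fubini's theorem, $\Gamma$ has measure zero.

The function $\det T'$ is analytic on the complement of the demand points, which is connected. It is nonzero near $X^*$, and hence nonzero almost everywhere. By the inverse function theorem, preimages of null sets under $T$ are null. A convergent sequence must converge to $X^*$, so it starts in the null set $\bigcup_kT^{-k}(\Gamma)$. The last assertion follows from (4). □

## 3 A convergence proof for arbitrary demand

In this section $3/2\le s\le2$, and the origin is placed at $X^*$. We construct a function of the inverted point $X/|X|^2$ that increases at every iteration. It is a sum of terms associated with the individual demand points.

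For nonzero vectors $A$ and $X$, let $c$ be the cosine of the angle between them, and put

$$r=\frac{|A|}{|X|},\qquad \xi=rc=\frac{A\cdot X}{|X|^2},\qquad \delta=\frac{|A-X|}{|A|},\qquad P=r^2(\delta^s-1),\qquad \nu=P+s\xi.$$

Then

$$r^2(\delta^2-1)=1-2\xi,\qquad r(\delta-1)\ge-c. \tag{5}$$

We also define $\chi(t)=\frac s2[1-(2-s)t^2]$. For $|t|\le1$, its values lie between $\chi_0=s(s-1)/2$ and $s/2$.

**Lemma 1**

(a) $\nu\le s/2$.

(b) *If $\xi\ge1/2$, then $P\ge1-2\xi$ and $\nu\ge\chi(c)$.*

(c) *If $\xi<0$, then $\min\{|\xi|,1/4\}\le\nu\le\chi(c)$.*

*Proof* Part (a) follows from (5) and $\delta^s-1\le\frac s2(\delta^2-1)$.

The second order Taylor polynomial of $\delta^s$ at $\delta=1$ is

$$1+\frac s2(\delta^2-1)-\frac{s(2-s)}2(\delta-1)^2.$$

The third derivative of $\delta^s$ is nonpositive. Therefore $\nu\ge\chi(r(\delta-1))$ when $\delta\le1$, and the reverse inequality holds when $\delta\ge1$.

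If $\xi\ge1/2$, then (5) gives $\delta\le1$ and $0\le r(1-\delta)\le c$. Together with $\delta^s\ge\delta^2$, this proves (b). If $\xi<0$, then $r(\delta-1)\ge|c|$, which proves the upper bound in (c).

For the lower bound put $t=1/|\xi|$, so that $\delta\le1+t$. By (5), $P=(1-2\xi)(\delta^s-1)/(\delta^2-1)$. The last quotient is non-increasing in $\delta$, by the concavity of $D^{s/2}$. Replacing $\delta$ by $1+t$ gives

$$\nu\ge\frac{R(t)}{t^2},\qquad R(t)=(1+t)^s-1-st.$$

By Taylor's formula, $R(t)/t^2$ is non-increasing. By convexity, $R(t)/t$ is increasing. Finally, $R(4)=5^s-1-4s\ge5^{3/2}-7>4$. Hence $\nu\ge1/4$ for $t\le4$, and $\nu\ge1/t$ for $t\ge4$. □

Now fix a unit vector $e$. Let $c_e$ be the cosine of the angle between $A$ and $e$, and let $\zeta$ be $r$ times the sine of the angle between $X$ and $e$. Define

$$\ell=\frac{s-\chi(c_e)}2,\qquad U(t)=U_{A,e}(t)=\max\left\{0,\ \frac s2t^2-\ell t\right\}.$$

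The function $U$ does not depend on $X$. Its parameter satisfies

$$\frac s4\le\ell\le\ell_0=\frac{s(3-s)}4\le\min\left\{\frac9{16},\frac{3s}8\right\}. \tag{6}$$

**Lemma 2** *For every real $\eta$,*

$$H=s\xi^2+(2-s)\zeta^2+P(1-\eta)+U(\eta)-U(\xi)>0.$$

*Proof* We first record some algebraic bounds. They hold for any value of $\nu$, with $P=\nu-s\xi$. From the definition of $U$,

$$U(\eta)-P\eta\ge\begin{cases}-(P+\ell)^2/(2s)&\text{for all }P,\\ -2\ell P/s&\text{for }0\le P\le\ell,\\ 0&\text{for }-\ell\le P\le0.\end{cases} \tag{7}$$

Suppose that $\xi$ is outside $(0,2\ell/s)$. Then $U(\xi)=\frac s2\xi^2-\ell\xi$, and the first line of (7) gives

$$H\ge\nu-\frac{(\nu+\ell)^2}{2s}+[\nu-\chi(c_e)]\xi+(2-s)\zeta^2. \tag{8}$$

The orthogonal projections on two lines differ, in norm, by the sine of the angle between the lines. Hence $r|c^2-c_e^2|\le\zeta$, and

$$[\chi(c)-\chi(c_e)]\xi+(2-s)\zeta^2\ge(2-s)\left(\zeta^2-\frac s2\zeta\right)\ge-\frac{s^2(2-s)}{16}.$$

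The function $\nu-(\nu+\ell_0)^2/(2s)$ is increasing for $\nu\le s/2$. Consequently, if in addition $\chi_0\le\nu\le s/2$ and $[\nu-\chi(c)]\xi\ge0$, then

$$H\ge\chi_0-\frac{(\chi_0+\ell_0)^2}{2s}-\frac{s^2(2-s)}{16}=\frac s{32}(s^2+10s-17)>0. \tag{9}$$

*Case 1: $\xi\ge2\ell/s$.* By (6), $\xi\ge1/2$. Lemma 1(a) and (b) show that (9) applies.

*Case 2: $0\le\xi<2\ell/s$.* Here $U(\xi)=0$ and $P\le s/2$. We apply (7).

- If $P>\ell$, then $H\ge P-(P+\ell)^2/(2s)>P-2P^2/s\ge0$.
- If $0\le P\le\ell$, then $H\ge s\xi^2+P/4$ by (6). This is positive because $P>0$ when $\xi=0$.
- If $P<0$, then $\xi>1/2$ and $P\ge1-2\xi\ge1-4\ell/s\ge-\ell$. The last inequality holds because $\ell(4-s)/s\le15/16$. Thus $H\ge s\xi^2+1-2\xi>0$.

*Case 3: $\xi=-v<0$.* With the other quantities fixed, $H$ is affine in $\nu$. By Lemma 1(c), it suffices to check $\nu=\chi(c)$ and $\nu=\min\{v,1/4\}$. The first value is covered by (9).

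For $\nu=1/4$, the third term of (8) is nonnegative, since $\chi_0\ge3/8$. By (6), the first two terms add up to at least

$$\frac14-\frac13\left(\frac{13}{16}\right)^2>0. \tag{10}$$

It remains to check $\nu=v\le1/4$, for which $P=(s+1)v$. If $P\le\ell$, then

$$H\ge\frac s2v^2-\ell v+\left(1-\frac{2\ell}s\right)P\ge\left(\frac58-\frac9{16}\right)v>0. \tag{11}$$

If $P>\ell$, drop the last term of (8) to obtain

$$H\ge\frac s2v^2-\ell v+P-\frac{(P+\ell)^2}{2s}.$$

With $P=(s+1)v$, the right hand side is concave in $v$. At $v=\ell/(s+1)$ it equals the first bound in (11), and at $v=1/4$ it is positive by (10). It is therefore positive between these two values. □

**Lemma 3** *Suppose that $\rho\le1$, and let $e_1,\ldots,e_m$ be orthonormal eigenvectors of $M$. There are numbers $\pi_j\ge0$ with sum one such that*

$$I\succeq sM+(2-s)\sum_j\pi_j(I-e_je_j^T).$$

*Proof* Let $\sigma_j\in(0,1]$ be the eigenvalues of $sM$. Their sum is $s$. The required inequalities are $(2-s)\pi_j\ge\sigma_j-(s-1)$. They can be satisfied if the positive right hand sides add up to at most $2-s$. If only one is positive, this follows from $\sigma_j\le1$. If at least two are positive, their sum is at most $s-2(s-1)=2-s$. □

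**Theorem 2** *Let $3.5\le\lambda\le4$. If $\rho\le1$, the GWA converges to $X^*$ from every starting point.*

*Proof* Scale $\mu$ so that $W(0)=1$. For $X\ne0$ define

$$V(X)=\sum_j\pi_j\int_{A\ne0}|A|^{s-2}\,U_{A,e_j}\!\left(\frac{A\cdot X}{|X|^2}\right)d\mu(A).$$

This function is continuous. It tends to infinity as $X\to0$, because $M$ is positive definite.

Suppose that $X$ and $Y=T(X)$ are both nonzero. We have

$$\int|A-X|^s(A-Y)\,d\mu=0,\qquad\int|A|^sA\,d\mu=0.$$

Subtract the first equation from the second and take the inner product with $Y/|Y|^2$. With $\eta=A\cdot Y/|Y|^2$, the result is

$$1+\int\big(|A-X|^s-|A|^s\big)(1-\eta)\,d\mu=0.$$

Demand at $A=0$ makes a nonnegative contribution. We omit it and divide by $|X|^2$:

$$\frac1{|X|^2}+\int_{A\ne0}|A|^{s-2}P(1-\eta)\,d\mu\le0. \tag{12}$$

Let $\zeta_j$ be the value of $\zeta$ for $e=e_j$. Applying Lemma 3 to the vector $X/|X|^2$, and using $W(0)=1$, we get

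$$\frac1{|X|^2}\ge\sum_j\pi_j\int_{A\ne0}|A|^{s-2}\big[s\xi^2+(2-s)\zeta_j^2\big]d\mu.$$

Substitute this in (12). Lemma 2 then gives $V(X)-V(Y)<0$.

If some iterate is $0$, there is nothing to prove. Otherwise $V(X_k)$ is increasing. The sequence $X_k$ is bounded, since $T$ takes values in the convex hull of the demand. Suppose that it has an accumulation point $Z\ne0$. Then $V(X_k)\to V(Z)<\infty$. The point $T(Z)$ is also an accumulation point, so $T(Z)\ne0$ and $V(T(Z))=V(Z)$. This contradicts the strict increase of $V$. Hence $X_k\to0$. □

In the plane, let $\varphi_j$ be the polar angle of $A_j-X^*$, and put

$$\alpha=\frac{\left|\sum_jw_jd_j^{\lambda-2}(\cos2\varphi_j,\ \sin2\varphi_j)\right|}{\sum_jw_jd_j^{\lambda-2}}.$$

The eigenvalues of $M$ are $(1\pm\alpha)/2$. Theorems 1 and 2 therefore yield the following.

**Corollary 1** *Consider non-collinear demand points in the plane and $\lambda\ge3.5$. If*

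$$\alpha\le\frac{4-\lambda}{\lambda-2}, \tag{13}$$

*the GWA converges to the optimum from every starting point. Otherwise it fails to converge from almost every starting point.*

## 4 Centrally symmetric demand

We now allow any $s\ge1$ and assume that $\mu$ is invariant under $A\mapsto-A$. Then $X^*=0$. Put $d_\pm=|A\pm X|$. Pairing $A$ with $-A$ gives

$$W(X)=\int\frac{d_+^s+d_-^s}2\,d\mu,\qquad W(X)T(X)=-\int\frac{d_+^s-d_-^s}2\,A\,d\mu. \tag{14}$$

**Lemma 4** *Let $t>0$, $0\le c\le1$ and $d_\pm=(1\pm2ct+t^2)^{1/2}$. For $1\le s\le5$,*

$$\frac{d_+^s-d_-^s}{2t}\le sc+\frac{d_+^s+d_-^s}2-1,$$

*and the inequality is strict for $s>1$.*

*Proof* If $d_-=0$, then $t=c=1$ and the claim reduces to $1\le s$. Assume $d_->0$. We need to determine the sign of

$$g(s)=(1-t)d_+^s-(1+t)d_-^s+2t(1-cs).$$

Write $d_\pm=p\pm q$ and $b=q/t$. The triangle inequality gives $p\ge1$. From $pq=ct$ and $p^2+q^2=1+t^2$ we get

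$$0\le b=c/p\le c,\qquad p^2-1=t^2(1-b^2).$$

We have $g(0)=0$ and $g(1)/(2t)=(b-c)+(1-p)\le0$. Expanding the fifth powers gives

$$\frac{g(5)}{2t}=5c(p^3-1)-(p^5-1)-10c^2t^2(p-b)-q^4(5p-b).$$

For $p\ge1$ we have $p^3-1\le\frac32p(p^2-1)$, $p^5-1\ge\frac52p(p^2-1)$ and $p-b\ge p(1-b)$. Hence

$$\frac{g(5)}{2t}\le\frac52pt^2(1-b)\big[(1+b)(3c-1)-4c^2\big]-4q^4.$$

The bracket is negative for $c<1/3$. For $c\ge1/3$ it is at most $-(1-c)^2$, because $b\le c$. Thus the first term is negative unless $c=1$, in which case $q>0$. It follows that $g(5)<0$.

Next,

$$d_-^{-s}g''(s)=(1-t)(\ln d_+)^2(d_+/d_-)^s-(1+t)(\ln d_-)^2.$$

This expression is nonpositive if $t\ge1$, and non-decreasing in $s$ if $t<1$. Suppose that $g(s_0)\ge0$ for some $1<s_0<5$. By the mean value theorem there are $s_1<s_2<s_3$ with $g'(s_1)\le0\le g'(s_2)$ and $g'(s_3)<0$. Then $g''$ is negative somewhere in $(s_2,s_3)$. Being analytic and not identically zero, it is also positive somewhere in $(s_1,s_2)$. This order of signs is impossible. □

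**Theorem 3** *Let the demand be centrally symmetric, and let $3\le\lambda\le7$. If $\rho\le1$, the GWA converges to $X^*$ from every starting point.*

*Proof* Let $X\ne0$ and $e=X/|X|$. Choose a unit vector $v$ with $v\cdot T(X)=|T(X)|$. For $A\ne0$ put $u=A/|A|$. We apply Lemma 4 to (14), with $t=|X|/|A|$ and $c=|u\cdot e|$:

$$\frac{W(X)|T(X)|}{|X|}\le\int_{A\ne0}\left[s|A|^s|u\cdot e|+\left(\frac{d_+^s+d_-^s}2-|A|^s\right)\right]|u\cdot v|\,d\mu.$$

By the Cauchy–Schwarz inequality, the first term contributes at most $\rho W(0)$. The term in parentheses is nonnegative by convexity, so it contributes at most $W(X)-W(0)$. Therefore

$$|T(X)|\le\left[1-(1-\rho)\frac{W(0)}{W(X)}\right]|X|.$$

For $s>1$ this inequality is strict, because the demand is not contained in the hyperplane orthogonal to $v$. For $s=1$ we have $\rho=\|M\|<1$. In both cases $|T(X)|<|X|$ for all $X\ne0$.

Thus $|X_k|$ is non-increasing. Every accumulation point $Z$ satisfies $|T(Z)|=|Z|$, and hence $Z=0$. □

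For $m\le5$, Theorems 1 and 3 decide every centrally symmetric finite instance with $\lambda\ge3$. In higher dimensions the criterion fails as soon as $\lambda$ exceeds seven.

**Theorem 4** *Let $7<\lambda<m+2$. There is a centrally symmetric finite instance in $\mathcal R^m$ with $\rho<1$ on which the GWA has a cycle of period two.*

*Proof* Let $e_1,\ldots,e_m$ be the coordinate vectors. Place weight $p/2$ at each of $\pm e_1$, and weight $(1-p)L^{-s}/(2m-2)$ at each of $\pm Le_j$ for $j\ge2$. If $1/m<p<1/s$, then $\rho=sp<1$.

For $0\le t\le1$ we have $T(\pm te_1)=\mp h(t)e_1$, where

$$h(t)=\frac{p[(1+t)^s-(1-t)^s]}{p[(1+t)^s+(1-t)^s]+2(1-p)(1+t^2/L^2)^{s/2}}.$$

In the limiting case $p=1/s$, $L=\infty$,

$$h(t)=t+\frac1s\left[\binom s3-\binom s2\right]t^3+O(t^5).$$

The cubic coefficient is positive for $s>5$, so $h(t_0)>t_0$ for some $t_0\in(0,1)$. This remains true for a large finite $L$ and a value of $p$ slightly below $1/s$. Since $h(1)<1$, there is $t\in(t_0,1)$ with $h(t)=t$. The points $\pm te_1$ form the cycle. □

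## 5 Random demand

Theorem 4 shows that in high dimensions, symmetry and $\rho<1$ do not guarantee convergence. They do suffice for the following two types of distributions, which we call *standard*:

- the uniform distribution on $[-1,1]^m$;
- any rotation invariant distribution with compact support that is not concentrated at the origin.

Let $C$ be the convex hull of the support. By symmetry, a standard distribution has $X^*=0$ and $M=I/m$.

**Lemma 5** *Let $\mu$ be standard and $s\ge1$. For each $X\in C$ we have $T(X)=-BX$, where $B$ is a symmetric matrix, depending on $X$, with $0\preceq B\preceq\frac smI$.*

*Proof* Let $X\ne0$. Let $\theta$ be $s$ times the mean value of $D^{s/2-1}$ for $D$ between $d_-^2$ and $d_+^2$. Since $d_+^2-d_-^2=4A\cdot X$, (14) becomes

$$W(X)T(X)=-\left(\int\theta\,AA^Td\mu\right)X. \tag{15}$$

*Rotation invariant demand.* Here $T(X)=-bX$, and $b\ge0$ by (15). Thus $\nabla F(X)=(1+b)W(X)X$. By the divergence theorem, $m(1+b)W(X)$ is the mean of $\Delta F=(m+s)W$ over the ball of radius $|X|$ about the origin. Since $W$ is convex and radial, this mean is at most $(m+s)W(X)$. Hence $b\le s/m$.

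*The cube, $1\le s\le2$.* Put $p=(d_++d_-)/2\ge|A|$. Then $\theta$ equals $s/p$ times the mean of $d^{s-1}$ for $d$ between $d_-$ and $d_+$. By concavity, $\theta\le sp^{s-2}\le s|A|^{s-2}$. The matrix in (15) is therefore at most $\frac smW(0)I\preceq\frac smW(X)I$.

*The cube, $2\le s\le4$.* Put $R^2=|A|^2+|X|^2$. By Jensen's inequality, $\theta\le sR^{s-2}$ and $W(X)\ge\int R^sd\mu$. By the symmetry of the cube,

$$\int R^{s-2}AA^Td\mu=\frac1m\left(\int R^{s-2}|A|^2d\mu\right)I\preceq\frac{W(X)}mI.$$

*The cube, $s\ge4$.* We may assume that the coordinates of $X$ satisfy $0\le x_j\le1$. The function $v(D)=\max\{D,0\}^{s/2}$ is non-decreasing and convex, and so is its derivative.

Let $a_1,\ldots,a_m$ be uniform on $[-1,1]$, and let $\varepsilon_j=\pm1$ with probabilities $(1\pm x_j)/2$. All these variables are independent. Put $Y_j=\sum_{l\ne j}(x_l+a_l)^2$. Integration over the $j$-th coordinate gives

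$$\frac{\partial F}{\partial x_j}=\frac14\,E\int_{(1-x_j)^2}^{(1+x_j)^2}v(D+Y_j)\,dD.$$

Consequently $\partial F/\partial x_j=x_jq_j$, and

$$q_j=E\,v(1+x_j^2+2x_ja_j+Y_j),\qquad\frac{\partial^2F}{\partial x_j^2}=E\,v(1+x_j^2+2x_j\varepsilon_j+Y_j). \tag{16}$$

Since $a_j^2\le1$, we have $q_j\ge W(X)$. We claim that $q_i\le\partial^2F/\partial x_j^2$ for all $i$ and $j$.

Conditionally on $|a_j|$, replacing a term $2x_ja_j$ by $2x_j\varepsilon_j$ cannot decrease the expectation of $v$. Indeed, spreading $\pm|a_j|$ to $\pm1$ does not decrease it because $v$ is convex, and shifting probability to $+1$ does not decrease it because $v$ is non-decreasing. This proves the claim for $i=j$.

For $i\ne j$, put $Z=1+x_i^2+x_j^2+2x_j\varepsilon_j+\sum_{l\ne i,j}(x_l+a_l)^2$, and for $y,z\ge0$ define

$$\Psi(y,z)=\tfrac12E\big[v(Z+2x_iy+z^2)+v(Z-2x_iy+z^2)\big].$$

The same replacement, together with (16), gives

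$$q_i\le E\,\Psi(|a_i|,|a_j|),\qquad\frac{\partial^2F}{\partial x_j^2}=E\,\Psi(|a_i|,|a_i|).$$

Since $v'$ is convex, $\partial\Psi/\partial z$ is non-decreasing in $y$. Hence $\Psi(y,z)+\Psi(z,y)\le\Psi(y,y)+\Psi(z,z)$. Taking expectations proves the claim.

Summing the claim over $j$ and using (4), we get $q_i\le(1+s/m)W(X)$. The diagonal matrix with entries $q_i/W(X)-1$ is the required $B$. □

Now let $A_1,A_2,\ldots$ be independent points from a standard distribution. Let the weights be positive, bounded, independent and identically distributed, and independent of the points. We scale them to have mean one. A subscript $n$ refers to the instance $\mu_n=\frac1n\sum_{i\le n}w_i\delta_{A_i}$.

**Theorem 5** *Fix $\lambda\ge3$ and $\epsilon>0$. With probability one, the following holds for all sufficiently large $n$.*

(a) *If $\lambda<m+2$, the GWA converges from every starting point $X_0$, and for $k\ge1$,*

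$$|X_{k+1}-X_n^*|\le\left(\frac{\lambda-2}m+\epsilon\right)|X_k-X_n^*|.$$

(b) *If $\lambda>m+2$, the GWA fails to converge from almost every starting point.*

*Proof* With probability one, the demand points eventually span $\mathcal R^m$ affinely. Part (b) then follows from Theorem 1.

For (a) we may assume that $s/m+\epsilon<1$. By the uniform strong law of large numbers, $W_n$, $F_n$ and the first two derivatives of $F_n$ converge uniformly on $C$ to those of the distribution. In particular, $X_n^*\to0$. We have

$$T_n(X)-X_n^*=\left[I-\frac1{W_n(X)}\int_0^1\nabla^2F_n\big(X_n^*+t(X-X_n^*)\big)dt\right](X-X_n^*).$$

The matrix in brackets converges uniformly on $C$ to a continuous matrix function whose value at the origin is $-\frac smI$. So there is $r>0$ such that, for large $n$, its norm is at most $s/m+\epsilon$ for $|X|\le r$.

On the rest of $C$, the ratio $|T_n(X)-X_n^*|/|X-X_n^*|$ converges uniformly to $|T(X)|/|X|$. This is at most $s/m$ by Lemma 5. Since $X_k\in C$ for $k\ge1$, part (a) follows. □

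In the plane, Corollary 1 also determines the shape of the transition.

**Theorem 6** *Let the demand points be uniform in a square and the weights uniform in $(0,1)$, all independent. Let $\lambda=4-\tau/\sqrt n$ with $\tau\ge0$ fixed. The probability that the GWA converges from every starting point tends to*

$$\Pr\left(Z_1^2+Z_2^2\le\frac{\tau^2}{16}\right),$$

*where $Z_1,Z_2$ are independent normal variables with mean zero and variances $2/15$ and $1/3$.*

*Proof* Take the square to be $[-1,1]^2$ and double the weights, so that $Ew=1$ and $Ew^2=4/3$. For $A-X=(y_1,y_2)$ define

$$\psi(A;X,s)=|A-X|^{s-2}\left(\frac{y_1^2-y_2^2}2,\ y_1y_2\right).$$

Let $R_n(X,s)=\int\psi\,d\mu_n$, and let $R(X,s)$ be its expectation. With $s_n=2-\tau/\sqrt n$, we have $\alpha_n=2|R_n(X_n^*,s_n)|/W_n(X_n^*)$.

By (3), the functions $F_n$ are uniformly strongly convex with probability tending to one. The vector $\nabla F_n(0)$ has mean zero and variance $O(1/n)$. Hence $X_n^*=O_P(n^{-1/2})$, and $W_n(X_n^*)\to2/3$ in probability.

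The functions $\psi$ are uniformly Lipschitz in $(X,s)\in[-1,1]^2\times[3/2,2]$. For a bounded Lipschitz parametric family, the process $\sqrt n(R_n-R)$ changes by $o_P(1)$ when a fixed parameter is replaced by a sequence converging to it in probability (van der Vaart 1998, Example 19.7 and Lemma 19.24).

Moreover, $R(0,s)=0$ by the symmetry of the square. The derivative of $R$ in $X$ is continuous in $(X,s)$, and it vanishes at $X=0$ because $R$ is even in $X$. Thus $R(X_n^*,s_n)=o_P(n^{-1/2})$, and

$$\sqrt n\,R_n(X_n^*,s_n)=\sqrt n\,R_n(0,2)+o_P(1).$$

The components of $\psi(A;0,2)$ are uncorrelated, with variances $2/45$ and $1/9$. Multiplying these by $Ew^2/(2/3)^2=3$, we find from the central limit theorem that $\sqrt n\,\alpha_n$ converges in distribution to $2(Z_1^2+Z_2^2)^{1/2}$. The right hand side of (13), multiplied by $\sqrt n$, tends to $\tau/2$. Corollary 1 completes the proof. □

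### 5.1 Comments

1. In the plane, symmetry of the distribution is unnecessary when $\lambda\ge3.5$. For any compactly supported distribution not contained in a line, $\rho_n\to\rho$ almost surely. By Corollary 1, large samples converge from every start if $\rho<1$, and fail from almost every start if $\rho>1$.
2. Lemma 5 has no upper restriction on $\lambda$. Consider the shortened step $X+\omega(T(X)-X)$ with $0<\omega\le1$, started in $C$. The proof of Theorem 5(a) applies with $(1-\omega)I-\omega B$ in place of $-B$. It gives convergence for large samples from a standard distribution whenever $\lambda\ge3$ and $\omega<2m/(m+\lambda-2)$.

## 6 An example

Consider the experiment in Table 1 of Drezner (2009), with $n\ge3$ points in a square.

For $\lambda=4$, condition (13) requires $\alpha=0$. The GWA therefore fails from almost every start unless $M$ is exactly $I/2$. All the reported runs failed.

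For $\lambda=3.5$, an instance converges from every start exactly when $\alpha\le1/3$. The normal limit in the proof of Theorem 6 suggests the value $\Pr(Z_1^2+Z_2^2\le n/36)$ for the probability of this event. This is only an approximation, since the theorem concerns large $n$ and $\lambda$ near four. Table 1 compares it with the reported frequencies, each based on ten runs.

**Table 1** Convergence for $\lambda=3.5$

| $n$ | 3 | 5 | 10 | 100 |
|---|---|---|---|---|
| Normal approximation | 0.18 | 0.28 | 0.47 | 0.99 |
| Frequency in Drezner (2009) | 0.2 | 0.1 | 0.6 | 1.0 |

Theorem 5 gives the limiting contraction factors $1/2$ for $\lambda=3$ and $3/4$ for $\lambda=3.5$. At these rates, reducing the error by a factor of $10^5$ takes about 17 and 40 iterations. The reported averages for $n=10{,}000$ are 16 and 37.

## 7 Summary

For demand points that affinely span $\mathcal R^m$, $m\ge2$, and for $\lambda\ge3$, the condition $\rho\le1$ is necessary for the GWA to converge from every starting point. We proved that it is also sufficient in two cases:

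1. arbitrary demand with $3.5\le\lambda\le4$, which settles the plane for all $\lambda\ge3.5$;
2. centrally symmetric demand with $3\le\lambda\le7$.

The condition is not sufficient for $7<\lambda<m+2$. Nevertheless, large random samples from a cube, or from a compactly supported rotation invariant distribution, converge for every fixed $\lambda$ with $3\le\lambda<m+2$.

For demand without symmetry, we have not decided whether $\rho\le1$ is sufficient when $3<\lambda<3.5$, or when $m\ge3$ and $4<\lambda\le7$. We conjecture that it is.
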